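\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\numberwithin{equation}{section}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill $\Box$\par\medskip}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gen}{\operatorname{gen}}

\title{Counting the homotopies needed to compute tensor eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear homotopy of Chen, Han, and Zhou for generalized tensor eigenpairs follows the optimal number of paths, but it relies on a random choice. We ask how many fixed homotopies can replace that choice. Let $m\ge3$ and $n\ge800$, and let $\cB$ be a generic complex tensor of order $m$ and dimension $n$. We prove that exactly $n\binom{n+m-2}{m-1}-1$ homotopies, each depending continuously on the target, are necessary and sufficient for every complex tensor of the same size with only simple $\cB$-eigenpairs to be solved by one of them along nonsingular paths. This number is also the Schwarz genus of the problem, and it does not drop when the eigenpairs in all other modes are given. For every nonsingular $\cB$ of order $m'\ge2$, including the identity matrix and the identity tensor, we determine the number of homotopies to within $O(n^2)$ for fixed $m\ge3$ and $m'$. The lower bounds come from tensors with many independent double eigenpairs.
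\end{abstract}

\section{Introduction}

The spectral theory of tensors goes back to Lim \cite{Lim} and Qi \cite{Qi}. Qi counted the eigenvalues of a tensor, and Cartwright and Sturmfels \cite{CS} counted its E-eigenpairs. Chen, Han, and Zhou \cite{CHZ} extended both counts to the mode-$k$ $\cB$-eigenpairs of a tensor $\cA$. When $\cA$ and $\cB$ are generic of order $m$ and dimension $n$, there are $n(m-1)^{n-1}$ equivalence classes of eigenpairs.

For this case they also built a start system $Q$ with exactly that many solutions, and joined it to the target system $P$ by the linear homotopy
\begin{equation}\label{linear}
(1-t)\gamma Q+tP=0,\qquad t\in[0,1].
\end{equation}
The number of paths is therefore optimal. Their Theorem 3.2 guarantees success for almost all $\gamma$, but the exceptional values depend on the target. To obtain a guarantee without randomness, one could fix several homotopies in advance and pass to the next one whenever a path becomes singular. We are interested in how long such a list must be.

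Questions of this kind belong to the topological complexity theory of Smale \cite{Smale}, which rests on the genus of a covering introduced by Schwarz \cite{Schwarz}. For the roots of one polynomial, Smale's lower bound was improved by Vassiliev \cite{V88}, who found the exact value in prime power degrees. De Concini, Procesi, and Salvetti \cite{DPS} showed that the same formula fails in degree six. In several variables, Vassiliev \cite{V89} gave upper and lower estimates for polynomial systems. More recently, Chen and Gu \cite{CG} bounded the genus of three enumerative problems. For the 27 lines on a cubic surface, for example, they placed it between 16 and 20. We are not aware of an earlier determination of the genus for eigenproblems of tensors of order at least three.

In this paper we find the exact answer for every order $m\ge3$, every dimension $n\ge800$, and a generic $\cB$ of order $m$. The shortest list that solves all tensors with only simple eigenpairs consists of
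$$
n\binom{n+m-2}{m-1}-1
$$
homotopies. No arithmetic condition on $m$ or $n$ is needed. The lower bound allows arbitrary start systems and nonlinear deformations, provided that they depend continuously on the target. It remains valid if any proper algebraic set of targets is discarded, or if the eigenpairs in the other $m-1$ modes are supplied. For an arbitrary nonsingular $\cB$ and fixed orders, our upper and lower bounds differ by $O(n^2)$, while each grows like $n^m/(m-1)!$.

The topological tools are standard: cup products for the lower bound, as in \cite{Schwarz,Smale}, and the Andreotti--Frankel theorem for the upper bound, as in \cite{CG}. The new ingredient is an example that makes the two bounds meet. We construct a tensor with one independent double eigenpair for each effective parameter of the problem. Double eigenpairs belonging to a single eigenvalue do not detect changes of coordinates, so our construction places them at two eigenvalues and proves that each family detects the deformations missed by the other.

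Section 2 gives the definitions and the two topological bounds. Section 3 constructs the double eigenpairs. Section 4 proves the main theorems and applies them to (\ref{linear}) and to the different modes of a tensor.

\section{Tensor eigenpairs and homotopies}

Let $m\ge3$, $m'\ge2$, and $n\ge2$, and put $d=m-1$ and $d'=m'-1$. Write $\bC^{[m,n]}$ for the complex tensors of order $m$ and dimension $n$. Let $S_j$ be the space of forms of degree $j$ in $x_1,\dots,x_n$, with $S_j=0$ for $j<0$. Set
$$
V=S_d^{\,n},\qquad D=\dim V=n\binom{n+m-2}{m-1},\qquad D_0=D-\dim S_{d-d'}.
$$
Thus $D_0=D-1$ when $m=m'$. A property is \emph{generic} if it holds on a nonempty Zariski open set.

Fix a mode $k$. Contracting $\cA\in\bC^{[m,n]}$ with $x$ in every index but the $k$th gives $F(x)=\cA^{(k)}x^{m-1}$. The map $\cA\mapsto F$ is a linear surjection onto $V$. For $\cB\in\bC^{[m',n]}$, put $G(x)=\cB^{(1)}x^{m'-1}$. An \emph{eigenpair} of $(F,G)$ is a solution of
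\begin{equation}\label{eig}
F(x)-\lambda G(x)=0,\qquad x\ne0,
\end{equation}
taken up to $(\lambda,x)\sim(c^{d-d'}\lambda,cx)$ for $c\ne0$. These classes are what the homotopies of \cite{CHZ} compute before any normalization. With $x$ in an affine chart of $\bP^{n-1}$, (\ref{eig}) is a system of $n$ equations in $n$ unknowns. Multiplicities and Jacobians refer to this system.

We call $\cB$ \emph{nonsingular} if $G(x)\ne0$ for all $x\ne0$. Generic tensors, the identity tensor, and the identity matrix are nonsingular. For such a $\cB$, an eigenpair is determined by its \emph{eigenpoint} $[x]\in\bP^{n-1}$. We call $\cA$, or $F$, \emph{regular} if all its eigenpairs are simple, and we write $U\subset V$ for the set of regular $F$.

The eigenpoints are the zeros of the section of $\cO(d)^n/\cO(d-d')$ induced by $F$. Their number on $U$ is thus a Chern number, which does not depend on $\cB$. By \cite[Theorem 2.3]{CHZ}, it equals
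$$
N=\sum_{j=0}^{n-1}d^{\,j}(d')^{\,n-1-j}.
$$
The eigenpoints form an $N$-sheeted covering of $U$.

\begin{definition}\label{def}
Let $\cB$ be nonsingular. A homotopy consists of a square system $H(v,t;\cA)=0$ and $N$ distinct start solutions at $t=0$, subject to the following conditions.
\begin{itemize}
\item The unknown $v$ ranges over a complex manifold, such as an affine or projective space, $t$ ranges over $[0,1]$, and $\cA$ ranges over an open set of tensors.
\item $H$ is continuous, and holomorphic in $v$. The start solutions are continuous in $\cA$.
\item At $t=1$ the system is the eigenproblem of $\cA$, possibly restricted to a chart.
\end{itemize}
The homotopy solves a regular $\cA$ if the start solutions continue to nonsingular paths on $[0,1]$ that end at the $N$ eigenpairs of $\cA$. Let $\nu(\cB)$ be the least number of homotopies such that every regular $\cA$ is solved by one of them.
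\end{definition}

Call a subset of $U$ \emph{labeled} if the eigenpoints over it are given by $N$ continuous functions. The \emph{Schwarz genus} $\gen(\cB)$ is the least number of labeled open sets that cover $U$. By the implicit function theorem, the tensors solved by a homotopy form an open set on which the endpoints are continuous. Restricting to a linear section of $\cA\mapsto F$, we obtain
\begin{equation}\label{gennu}
\gen(\cB)\le\nu(\cB).
\end{equation}

An eigenpair $(\lambda,z)$ is \emph{double} if its multiplicity is exactly two. Its Jacobian then has rank $n-1$. If $u$ spans the left null space, we call
$$
E\longmapsto u^TE(z),\qquad E\in V,
$$
the \emph{functional} of the eigenpair. It is defined up to a nonzero factor. Double eigenpairs are \emph{independent} if their functionals are linearly independent. These notions make sense for singular $\cB$ as well.

\begin{lemma}\label{fold}
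Let $(\lambda,z)$ be a double eigenpair of $(F,G)$. There is a holomorphic function $\delta$ near $(F,G)$ such that the eigenpairs near $(\lambda,z)$ correspond holomorphically, with multiplicities, to the roots of $y^2=\delta$. At each zero of $\delta$, its differential along $V$ is a nonzero multiple of the functional of the corresponding double eigenpair.
\end{lemma}
\bp
Solve $n-1$ suitable equations for $n-1$ of the unknowns. One equation $\phi=0$ in one unknown remains. At a multiple root, the chain rule shows that the derivative of $\phi$ with respect to $F$ is the functional of that eigenpair. By the Weierstrass preparation theorem and a shift of the unknown, $\phi$ is a unit times $y^2-\delta$. Differentiating at $y=\delta=0$ gives the last assertion.
\ep

\begin{proposition}\label{upper}
If $\cB$ is nonsingular, then $\nu(\cB)\le D_0$. The $D_0$ homotopies can all start from the eigenpoints of one prescribed regular tensor.
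\end{proposition}
\bp
We first check that $V\setminus U$ is a hypersurface. Near a point $[x]$, the eigenpoints are given by $n-1$ equations whose 2-jet at $[x]$ can be prescribed by choosing $F$, because $d\ge2$. The condition that $[x]$ be a nonsimple eigenpoint says that these equations and their Jacobian determinant vanish. It is irreducible of codimension $n$. Letting $[x]$ vary, we see that $V\setminus U$ is closed and irreducible of dimension at most $D-1$. Some $F$ has a double eigenpair, so the dimension equals $D-1$ by Lemma~\ref{fold}.

Scaling $F$, or adding an element of $K=S_{d-d'}G$, does not change its eigenpoints. The image $\bar U$ of $U$ in $\bP(V/K)$ is therefore the complement of a hypersurface. It is a smooth connected affine variety of dimension $D_0-1$. By the Andreotti--Frankel theorem \cite{AF}, it has the homotopy type of a CW complex of dimension at most $D_0-1$. The dimension bound for Lusternik--Schnirelmann category \cite{CLOT} then gives $D_0$ open sets that cover $\bar U$ and contract inside $\bar U$ to a prescribed point.

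The projection $U\to\bar U$ is a fiber bundle, so these contractions lift to deformations of the preimages inside $U$. Running them backwards gives the required homotopies.
\ep

\begin{proposition}\label{lower}
Let $\cB$ be nonsingular, and suppose that $(F,G)$ has $r$ independent double eigenpairs. Let $\Sigma$ be a proper algebraic subset of $V$. Every neighborhood of $F$ contains a torus in $U\setminus\Sigma$ that cannot be covered by $r$ labeled open sets. In particular, $\gen(\cB)\ge r+1$.
\end{proposition}
\bp
Complete the functions $\delta_1,\dots,\delta_r$ from Lemma~\ref{fold} to local coordinates $\delta_1,\dots,\delta_D$ centered at $F$. Choose a nonzero polynomial $p$ vanishing on $\Sigma$ and on $V\setminus U$. Fix small values of $\delta_{r+1},\dots,\delta_D$ for which $p$ is a nonzero power series in the other coordinates. Choose positive numbers $w_1,\dots,w_r$ that are linearly independent over the rationals. For small $\varepsilon>0$, one monomial of this series dominates on the torus
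$$
|\delta_j|=\varepsilon^{w_j},\qquad j=1,\dots,r.
$$
Hence the torus lies in $U\setminus\Sigma$.

Let $a_j$ be the degree one cohomology class, modulo two, of the double covering $y^2=\delta_j$. These are the standard generators for the torus, so $a_1\cdots a_r\ne0$. Over a labeled open set all these coverings are trivial, and every $a_j$ restricts to zero. If $r$ such sets covered the torus, we could lift $a_j$ to a class relative to the $j$th set. The relative cup product would give $a_1\cdots a_r=0$, a contradiction.
\ep

\section{Constructing tensors with many double eigenpairs}

The group $\Gamma=GL_n\times GL_n$ acts on polynomial maps by $(a,h)F=aF\circ h^{-1}$. Acting on $F$ and $G$ simultaneously preserves double eigenpairs and their independence. By a \emph{generic translate} we mean the image under a generic element of $\Gamma$.

\subsection{A system in one block of variables}

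Let $\pi_j=\binom{b+j}{b}$ be the dimension of the space of polynomials of degree at most $j$ on $\bC^b$. We use the following case of the Alexander--Hirschowitz theorem.

\begin{theorem}\label{AH}
{\rm\cite{AH}} Let $b\ge5$, $d\ge3$, and $(b+1)s\le\pi_d$. The values and gradients at $s$ generic points of $\bC^b$ are linearly independent functionals on polynomials of degree at most $d$.
\end{theorem}

\begin{lemma}\label{block}
Let $b\ge5$ and $1\le\rho<d$, and assume that
\begin{equation}\label{size}
\bigl(2\min(b,\rho)+2\bigr)\pi_\rho\le\pi_d.
\end{equation}
There exist polynomials $\phi_1,\dots,\phi_b$ of degree $d$ on $\bC^b$ and disjoint finite sets $X_1,\dots,X_b,Y$ of their common zeros such that:
\begin{itemize}
\item[(a)] The points of $Y$ are simple zeros, and no nonzero polynomial of degree at most $\rho$ vanishes on $Y$.
\item[(b)] The points of $X_i$ are zeros of multiplicity two at which $\nabla\phi_i=0$, and no nonzero polynomial of degree less than $\rho$ vanishes on $X_i$.
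\end{itemize}
\end{lemma}
\bp
Choose all the points generically, with $|X_i|=\pi_{\rho-1}$ and $|Y|=\pi_\rho$. This gives the assertions about polynomials of low degree. Fix $p_i\in X_i$. Let $L_i$ be the space of polynomials of degree at most $d$ that vanish at all the chosen points and have zero gradient on $X_i$.

We claim that at a chosen point $q\notin X_i$, every covector annihilating $q-p_i$ is the gradient of an element of $L_i$. The conditions defining $L_i$, together with the gradient at $q$, number
$$
2b\pi_{\rho-1}+\pi_\rho+b<\bigl(2\min(b,\rho)+2\bigr)\pi_\rho\le\pi_d,
$$
where we used $\pi_{\rho-1}=\rho\pi_\rho/(b+\rho)$. If $d\ge3$, they are independent by Theorem~\ref{AH} and the fact that a generic point imposes one condition on any nonzero space of polynomials. The gradient at $q$ is then arbitrary. If $d=2$, then $X_i=\{p_i\}$, and $L_i$ consists of the quadratic forms in $x-p_i$ vanishing at $2b$ generic vectors. The gradient at one of these and the values at the others are independent, since $3b-1<\binom{b+1}{2}$. The claim follows from Euler's identity. In particular $L_i\ne0$.

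Next, for $p\in X_i$, some element of $L_i$ has a nonzero Hessian at $p$. To see this, fix the other points, and let $L'$ be the space defined by the conditions at those points. As $p$ varies in a small generic open set, the elements of $L'$ vanishing to order at least two at $p$ form a nonzero vector bundle. Choose a nonzero local holomorphic section $f_p$ whose generic order of vanishing $\mu$ at $p$ is least. Some partial derivative of $f_p$ with respect to $p$ lies in $L'$ and has order exactly $\mu-1$. Minimality forces $\mu=2$.

We now take $(\phi_1,\dots,\phi_b)$ generic in $L_1\times\dots\times L_b$. The remaining requirements are Zariski open, so it suffices to satisfy each separately. Degree exactly $d$ is obtained by multiplying a nonzero element of $L_i$ by a suitable polynomial.

For $q\in Y$, the vectors $q-p_j$ form a basis. Assign the dual basis, shifted cyclically, to the gradients $\nabla\phi_j(q)$. The claim permits this, and $q$ becomes a simple zero.

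For $p\in X_i$, choose $\phi_i$ with nonzero Hessian at $p$. Complete the vectors $p-p_j$, $j\ne i$, to a basis by a vector $v$ on which the Hessian form is nonzero. Assign the covectors dual to the $p-p_j$, shifted cyclically, to the gradients $\nabla\phi_j(p)$, $j\ne i$. These $b-1$ equations define a smooth curve tangent to $v$ at $p$. On this curve $\phi_i$ vanishes to order exactly two.
\ep

\subsection{A product system}

Divide $1,\dots,n-1$ into $M\ge2$ blocks whose sizes satisfy the hypotheses of Lemma~\ref{block} with a common $\rho$. Apply the lemma in the variables of each block. Every index $i<n$ then has a polynomial $\phi_i$ and a set $X_i$, and every block $\beta$ has a set $Y_\beta$. Define $F\in V$ by
\begin{equation}\label{product}
F_i=x_n^d\,\phi_i(x/x_n)\quad(i<n),\qquad F_n=0.
\end{equation}
Two components from different blocks are coprime, since neither is divisible by $x_n$. Hence $F$ has no zero on a generic line of $\bP^{n-1}$.

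For $i$ in the block $\beta$, put
$$
Z_i=X_i\times\prod_{\beta'\ne\beta}Y_{\beta'}\subset\{x_n=1\},
$$
and let $I_i\subset S_d$ be the space of forms vanishing on $Z_i$. Each $z\in Z_i$ is a zero of multiplicity two of $F_1,\dots,F_{n-1}$, with $\nabla F_i(z)=0$. If $G_n(z)\ne0$, the last equation in (\ref{eig}) reads $\lambda=0$ near $z$. Thus $(0,z)$ is a double eigenpair of $(F,G)$. Its left null vector is $G_n(z)e_i-G_i(z)e_n$, and its functional is
\begin{equation}\label{functional}
E\longmapsto G_n(z)E_i(z)-G_i(z)E_n(z).
\end{equation}

Let $J_i\subset\bC[x_1,\dots,x_{n-1}]$ be the ideal spanned by the top degree forms of polynomials vanishing on $Z_i$. It has codimension $|Z_i|$. The corresponding ideals of the factors of $Z_i$ generate an ideal inside $J_i$ with the same codimension, so they generate $J_i$. This has two consequences.
\begin{itemize}
\item[(P1)] Every monomial of an element of $J_i$ has degree at least $\rho$ in the block of $i$, or degree at least $\rho+1$ in some block.
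\item[(P2)] The quotient by $J_i$ is a tensor product of $M$ finite-dimensional graded algebras, one for each block. Except for the block of $i$, each agrees with the polynomial ring of its block in degrees at most $\rho$.
\end{itemize}

The next lemma describes the common kernel of the functionals (\ref{functional}). Its first step is the $\mathfrak{sl}_2$ argument for Lefschetz properties of tensor products, see \cite{Watanabe}.

\begin{lemma}\label{pencil}
Assume that $(M-1)\rho\ge2(d+d')$. Let $G^0\in S_{d'}^{\,n}$ have no zero on some line of $\bP^{n-1}$, and let $G$ be a generic translate of $G^0$. Then $G_n$ has no zero on any $Z_i$. If $E\in V$ is annihilated by (\ref{functional}) for all $z\in Z_i$, there is $c_i\in S_{d-d'}$ with
$$
E_i-c_iG_i\in I_i,\qquad E_n-c_iG_n\in I_i.
$$
\end{lemma}
\bp
The first assertion follows from genericity. Fix $i$, and let $R$ be the homogeneous coordinate ring of $Z_i$. The form $x_n$ is not a zero divisor, and $R/x_nR$ is the algebra in (P2). Choose one variable from each block not containing $i$, and let $\ell$ be their sum.

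Under multiplication by its chosen variable, each of these $M-1$ factors splits into graded Jordan chains. By (P2), every chain ends in degree at least $\rho$. On the remaining factor we use the zero operator. A chain occupying degrees $p,\dots,q$ is a representation of $\mathfrak{sl}_2$ in which multiplication is the raising operator and degree $j$ has weight $2j-p-q$. In a tensor product of chains, degree $j$ therefore has weight at most $2j-(M-1)\rho$. The raising operator is injective on negative weights. Hence $\ell$ is injective on $(R/x_nR)_j$ for $j<d+d'$.

Lift a homogeneous basis of $R/(x_n,\ell)$ to $R$. This gives a surjection onto $R$ from a free graded $\bC[\ell,x_n]$-module. By the injectivity just proved, the dimensions agree in degrees at most $d+d'$, so the surjection is bijective in those degrees.

Consider the linear map
$$
R_d\oplus R_d\longrightarrow R_{d+d'},\qquad (E_i,E_n)\longmapsto G_nE_i-G_iE_n.
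$$
If $G_i$ and $G_n$ are coprime binary forms in $\ell$ and $x_n$, freeness shows that its kernel is $\{(cG_i,cG_n):c\in R_{d-d'}\}$. Such a $G$ exists in the closure of $\Gamma G^0$. Indeed, if $p,q$ span a line on which $G^0$ has no zero, take $aG^0(\ell(x)p+x_nq)$ with $a\in GL_n$ generic.

By semicontinuity, the kernel for a generic translate has dimension at most $\dim R_{d-d'}$. It contains all pairs $(cG_i,cG_n)$. These form a space of that dimension because $G_n$ has no zero on $Z_i$. They are therefore the whole kernel.
\ep

\subsection{Two product systems in general position}

In this subsection $n\ge800$, and we take
$$
\rho=\lceil d/2\rceil,\qquad \kappa=d-\rho=\lfloor d/2\rfloor,
$$
with blocks of size 15 or 16. Every integer from 210 on is a sum of such sizes, and here $M\ge50$. For $b\in\{15,16\}$, the inequality $d\le3\kappa$ gives
$$
\frac{\pi_d}{\pi_\rho}=\prod_{j=\rho+1}^{d}\Bigl(1+\frac bj\Bigr)\ge\Bigl(1+\frac5\kappa\Bigr)^{\kappa}\ge\min(2\kappa+4,\,34).
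$$
For the last step, note that $(1+5/\kappa)^\kappa$ is increasing, equals $6$, $12.25$, and $32$ at $\kappa=1,2,5$, and exceeds $37$ at $\kappa=6$. Since $\rho\le\kappa+1$, condition (\ref{size}) holds for every $d\ge2$.

Consider the subspace
$$
T=\{E\in V:\ E_i\in I_i\ \text{and}\ E_n\in I_i\ \text{for all}\ i<n\}.
$$
It contains $F$, and all the functionals (\ref{functional}) vanish on it.

\begin{lemma}\label{transverse}
For generic $g\in\Gamma$, we have $T\cap gT=0$.
\end{lemma}
\bp
{\bf Step 1. A test subspace.} Let $s=\lceil\sqrt M\rceil$, and place the blocks in distinct cells of $(\bZ/s\bZ)^2$. By a \emph{line} we mean a row, a column, or a set of cells with constant coordinate sum. There are $3s$ lines. Each block lies on three of them, and two distinct lines share at most one block.

For a line $L$ and $a\in\bC^{16}$, let $a^L\in\bC^{n-1}$ be the vector that equals $a$ in each block on $L$ and is zero elsewhere. In a block of size 15, the last entry of $a$ is dropped. Let $\Omega\subset\bC^{n-1}\subset\bC^n$ be the span of all these vectors, and put $W=\Omega+\bC e_n$. Then
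\begin{equation}\label{half}
\dim W\le48s+1\le n/2.
\end{equation}
For $s\le8$ this follows from $n\ge800$. For $s\ge9$ it follows from $n>15(s-1)^2\ge96s+2$.

\medskip\noindent
{\bf Step 2. The test detects every nonzero element of $T$.} Set $x_n=1$. We show that $E\in T$ must be zero if, for all $w,\omega\in\Omega$,
\begin{equation}\label{test}
\partial^\alpha E(w)=0\quad(|\alpha|<\kappa),\qquad
\omega^T\partial^\alpha E(w)=0\quad(|\alpha|\le\kappa).
\end{equation}
Suppose that $E\ne0$, and let $\bar E$ be the homogeneous part of highest degree of this polynomial map. Since $\Omega$ is a linear space, $\bar E$ also satisfies (\ref{test}). Moreover, $\bar E_i,\bar E_n\in J_i$ for all $i<n$.

Say that a block \emph{dominates} a monomial of $\bar E_i$ if the degree of the monomial in that block is at least $\rho+1$, or if this degree is $\rho$ and the block contains $i$. By (P1), every monomial of every component is dominated. For $\bar E_n$ we use here that a monomial cannot have degree at least $\rho$ in all $M$ blocks.

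Choose a component $\bar E_i$, a monomial of it, and a dominating block $\beta$ so that the degree $\sigma$ in that block is as small as possible. Let $x^\alpha$ be the part of this monomial outside $\beta$. The coefficient of $x^\alpha$ in $\bar E_i$ is a nonzero form $f$ of degree $\sigma$ in the variables of $\beta$. We have
$$
|\alpha|\le d-\sigma\le\kappa\le\rho.
$$
Let $L_1,L_2,L_3$ be the lines through $\beta$, and let $r_j$ be the degree of $x^\alpha$ in the blocks on $L_j$. As $r_1+r_2+r_3\le\rho$, we may assume that $r_1<\rho$.

If $\sigma>\rho$, put $\Phi=\bar E_i$. In this case $|\alpha|<\kappa$. If $\sigma=\rho$, then $i\in\beta$, and we put $\Phi=(c^{L_1})^T\bar E$, where $c$ is the unit vector marking the position of $i$ in $\beta$. In this case $\Phi$ is $\bar E_i$ plus components $\bar E_j$ whose indices lie in other blocks on $L_1$. In both cases, (\ref{test}) shows that $\partial^\alpha\Phi$ vanishes at
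$$
w=a^{L_2}+(a')^{L_3}\qquad\text{for all }a,a'\in\bC^{16}.
$$
Since $\sigma+r_2+r_3\le d\le2\rho$ and $r_2,r_3\le\rho$, there is an integer $q$ with
$$
0\le q\le\rho-r_2,\qquad 0\le\sigma-q\le\rho-r_3.
$$
We compute the part of $\partial^\alpha\Phi(w)$ of bidegree $(q,\sigma-q)$ in $(a,a')$. The components that make up $\Phi$ have three kinds of monomials.
\begin{itemize}
\item Suppose that a monomial has degree at least $\rho+1$ in a block $\beta'\ne\beta$. If it survives differentiation, it keeps positive degree there. It then vanishes at $w$ unless $\beta'$ is on $L_2$ or $L_3$. If $\beta'$ is on $L_2$, all its terms have degree at least $\rho+1-r_2>q$ in $a$. If $\beta'$ is on $L_3$, they have degree greater than $\sigma-q$ in $a'$. It contributes nothing.
\item Suppose that a monomial is dominated with degree $\rho$ by a block $\beta'\ne\beta$. Then $\sigma=\rho$ and $\beta'$ is on $L_1$. If it survives differentiation, it keeps degree at least $\rho-r_1>0$ in $\beta'$. Since $w$ is zero in that block, it contributes nothing.
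\item Suppose that a monomial is dominated by $\beta$. Its degree in $\beta$ is at least $\sigma$, so its degree outside $\beta$ is at most $|\alpha|$. It survives differentiation only if its outside part is $x^\alpha$ and its degree in $\beta$ is $\sigma$. Among the components of $\Phi$, this can happen only in $\bar E_i$. These monomials together give $\alpha!\,f(a+a')$.
\end{itemize}
Thus the part of $f(a+a')$ of bidegree $(q,\sigma-q)$ is zero. Setting $a'=a$ in this part gives $\binom{\sigma}{q}f(a)=0$, a contradiction.

\medskip\noindent
{\bf Step 3. A degeneration.} The condition $T\cap gT=0$ is Zariski open in $g$. It is enough to satisfy it once, and we may replace $T$ by a translate. Put $n_0=\dim W$. Change coordinates in the source so that $W$ becomes the span of $e_1,\dots,e_{n_0}$. Change coordinates in the target so that the functionals $\omega^T$, $\omega\in W$, become the combinations of the first $n_0$ coordinates.

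Define the \emph{weight} of a term $x_{j_1}\cdots x_{j_d}e_i$ as the number of its $d+1$ indices that exceed $n_0$. A map whose terms all have weight greater than $\kappa$ satisfies (\ref{test}) in the original coordinates. By Step 2, every nonzero element of $T$ therefore has a term of weight at most $\kappa$.

Multiplying each term of weight $j$ by $\varepsilon^j$ is the action of some $g_\varepsilon\in\Gamma$. As $\varepsilon\to0$, the space $g_\varepsilon T$ tends in the Grassmannian to the span $T_0$ of the lowest weight parts of elements of $T$. All terms occurring in $T_0$ have weight at most $\kappa$.

Let $\tau\in\Gamma$ reverse the order of the coordinates in both source and target. By (\ref{half}), all terms occurring in $\tau T_0$ have weight at least $d+1-\kappa>\kappa$. Hence $T_0\cap\tau T_0=0$. It follows that $g_\varepsilon T\cap\tau g_\varepsilon T=0$ for small $\varepsilon\ne0$, and we can take $g=g_\varepsilon^{-1}\tau g_\varepsilon$.
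\ep

We can now give the example on which the exact count rests.

\begin{theorem}\label{example}
Let $m=m'\ge3$ and $n\ge800$. For generic $\cB\in\bC^{[m,n]}$, there is a tensor $\cA\in\bC^{[m,n]}$ with $D-2$ independent double mode-$k$ $\cB$-eigenpairs.
\end{theorem}
\bp
Take $F$ from (\ref{product}), and let $G=gF$ with $g\in\Gamma$ generic. Lemma~\ref{pencil} applies because $(M-1)\rho\ge4d$. Suppose that $E$ is annihilated by all the functionals (\ref{functional}). The forms $c_i$ in that lemma are now constants, and
$$
(c_i-c_j)G_n\in I_i+I_j.
$$
The space $I_i+I_j$ is a proper subspace of $S_d$. Indeed, take $p,q$ in two distinct blocks that contain neither $i$ nor $j$. By (P1), the monomial $x_p^\rho x_q^\kappa$ occurs in no element of $I_i$ or $I_j$. The last components of the translates of $F$ span $S_d$, since $S_d$ is an irreducible representation of $GL_n$. Thus $G_n\notin I_i+I_j$ for generic $g$, and all the $c_i$ are equal. We conclude that $E\in T+\bC G$.

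The element $g^{-1}$ is generic too. The same argument gives double eigenpairs of $(G,F)$ at $\lambda=0$ whose functionals have common kernel inside $gT+\bC F$. Now
$$
F-\lambda(F+G)=(1-\lambda)F-\lambda G.
$$
Both families therefore give double eigenpairs of $(F,F+G)$, at $\lambda=0$ and $\lambda=1$ respectively, and their functionals are unchanged.

Let $E$ be annihilated by both families. Write $E=E'+cG=E''+c'F$ with $E'\in T$ and $E''\in gT$. Since $F\in T$ and $G\in gT$, Lemma~\ref{transverse} gives
$$
E'-c'F=E''-cG\in T\cap gT=0.
$$
Hence $E\in\bC F+\bC G$. We can therefore select $D-2$ independent double eigenpairs of $(F,F+G)$.

Let $\delta_1,\dots,\delta_{D-2}$ be their functions from Lemma~\ref{fold}. Their differentials along $V$ are independent. By the implicit function theorem, for every $G'$ near $F+G$ there is an $F'$ near $F$ such that they all vanish at $(F',G')$. This pair still has $D-2$ independent double eigenpairs. The set of $G'$ for which such an $F'$ exists is constructible and contains a Euclidean open set. It therefore contains a nonempty Zariski open set.
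\ep

\section{Counting homotopies via double eigenpairs}

\subsection{The exact number for generic $\cB$ when $m=m'$}

\begin{theorem}\label{main}
Let $m=m'\ge3$ and $n\ge800$. For generic $\cB\in\bC^{[m,n]}$ and every mode $k$,
$$
\nu(\cB)=\gen(\cB)=n\binom{n+m-2}{m-1}-1.
$$
The same number of homotopies is needed if the targets in any proper algebraic subset of $\bC^{[m,n]}$ are discarded.
\end{theorem}
\bp
Theorem~\ref{example} and Proposition~\ref{lower} give $\gen(\cB)\ge D-1$. By (\ref{gennu}) and Proposition~\ref{upper}, we have $\gen(\cB)\le\nu(\cB)\le D-1$. For the last assertion, choose an affine section of $\cA\mapsto F$ that is not contained in the discarded set. Apply Proposition~\ref{lower} with $\Sigma$ equal to the preimage of that set under the section.
\ep

\subsection{An arbitrary nonsingular $\cB$}

The next result covers the eigenpairs and the E-eigenpairs of \cite{Qi}, for which $\cB$ is the identity tensor and the identity matrix, respectively.

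\begin{theorem}\label{any}
For $m\ge3$ and $m'\ge2$ there is a constant $C=C(m,m')$ such that, for all $n\ge2$ and all nonsingular $\cB\in\bC^{[m',n]}$,
$$
D_0-Cn^2\le\gen(\cB)\le\nu(\cB)\le D_0.
$$
\end{theorem}
\bp
Only the first inequality remains, and by enlarging $C$ we may assume that $n$ is large. Take $\rho=d-1$ and blocks of size $2d^2$ or $2d^2+1$. Condition (\ref{size}) holds because $\pi_d/\pi_{d-1}=1+b/d>2d$. For large $n$, such a division into blocks exists and satisfies the hypothesis of Lemma~\ref{pencil}. We may replace $G$ by a generic translate without changing the genus.

By (P1), $\dim I_i$ is at most the number of monomials of degree at most $d$ that have degree at least $d-1$ in the block of $i$, or degree $d$ in a single block. Thus $\dim I_i=O(n)$.

Let $E$ be annihilated by all the functionals (\ref{functional}). Lemma~\ref{pencil} gives $E_n\in S_{d-d'}G_n+I_1$. Since $G_n$ has no zero on $Z_i$, the form $E_n$ determines $E_i$ modulo $I_i$. The common kernel therefore has dimension at most $\dim S_{d-d'}+O(n^2)$. So $(F,G)$ has at least $D_0-O(n^2)$ independent double eigenpairs, and Proposition~\ref{lower} applies.
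\ep

\subsection{The linear homotopy and the other modes}

We return to (\ref{linear}). In \cite{CHZ}, the target $P$ is (\ref{eig}) together with an affine linear equation in $x$ whose hyperplane avoids the origin. We fix this equation and the start system $Q$ of \cite[(3.3)]{CHZ}, which has $N$ nonsingular solutions. Call a set of values of $\gamma$ \emph{universal} if every $\cA$ for which $P$ has $N$ nonsingular solutions is solved by (\ref{linear}) for one of these values.

\begin{corollary}\label{gamma}
Under the assumptions of Theorem~\ref{main}, every universal set has at least $D-1$ elements. Almost every choice of $2D+1$ values on the unit circle is universal.
\end{corollary}
\bp
The tensors for which $P$ does not have $N$ nonsingular solutions lie in a proper algebraic set, so the lower bound follows from Theorem~\ref{main}.

Among systems of the same multihomogeneous type as $Q$, those with $N$ nonsingular solutions form a Zariski open set \cite{SW}. For each $F\in V$, the system $Q+cP$ therefore leaves this set for only finitely many $c$, all nonzero. For $t<1$, equation (\ref{linear}) corresponds to $c=t/((1-t)\gamma)$. Call $\gamma$ bad for $F$ if this ray contains one of the exceptional values of $c$. The bad pairs $(F,\gamma)$ with $|\gamma|=1$ form a semialgebraic set with finite fibers over $V$. Hence the tuples $(\gamma_1,\dots,\gamma_{2D+1})$ whose entries are all bad for a common $F$ form a set of real dimension at most $2D$. Every tuple outside this set is universal.
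\ep

For a regular matrix pencil with invertible $B$, the mode-2 eigenvectors are obtained from the mode-1 eigenvectors by linear algebra when $B$ is symmetric. We now show that for higher order tensors, knowing the other modes does not save even one homotopy.

\begin{corollary}\label{modes}
Let $m=m'\ge3$ and $n\ge800$, and let $\cB$ be generic. Suppose that the input is a tensor regular in every mode, together with ordered lists of its eigenpoints in all modes $l\ne k$. Allow the homotopies to depend continuously on this whole input. Then $D-1$ homotopies are still needed to solve mode $k$.
\end{corollary}
\bp
We first find a regular $E\in V$ with $x^TE(x)=0$. The maps satisfying this identity are the sections of the globally generated bundle $\Omega^1_{\bP^{n-1}}(d+1)$. A generic one has finitely many zeros, and its Jacobian has rank $n-1$ at each of them. For generic $G$, the vector $G(z)$ is outside the image of this Jacobian at each zero $z$. The eigenpairs of $(E,G)$ with $\lambda=0$ are then simple. Those with $\lambda\ne0$ are simple by generic smoothness, since $(\lambda,x,G)\mapsto E(x)-\lambda G(x)$ is a submersion there.

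Let $\cC_j$ be the tensor that is symmetric in all indices but the $j$th and satisfies $\cC_j^{(j)}x^{m-1}=E(x)$. The sum of its $m$ contractions is the gradient of $x^TE(x)=0$. Each of its other contractions is thus $-E/d$. Given $l\ne k$, choose $j\notin\{k,l\}$. The tensor $\cC_l-\cC_j$ has contraction zero in mode $k$ and $(1+1/d)E$ in mode $l$. Adding a large multiple of it to any tensor makes that tensor regular in mode $l$ and leaves mode $k$ unchanged.

Let $F$ have $D-2$ independent double eigenpairs, as in Theorem~\ref{example}. In the affine space of tensors with mode-$k$ contraction $F$, regularity in mode $l$ is a nonempty Zariski open condition for each $l\ne k$. Choose $\cA$ satisfying all these conditions. Near $\cA$, the ordered lists for the other modes can be chosen continuously. Restrict the homotopies to these inputs and to an affine section of the mode-$k$ contraction through $\cA$. Proposition~\ref{lower} then gives the bound.
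\ep

\begin{remark}{\rm
We close with the scope of these results.
\begin{itemize}
\item[(a)] They concern guarantees for all regular targets. For any one target, a random $\gamma$ still succeeds with probability one, as proved in \cite{CHZ}.
\item[(b)] The homotopies in Proposition~\ref{upper} come from an existence argument and need not be linear. For (\ref{linear}) itself, Corollary~\ref{gamma} leaves a factor of about two.
\item[(c)] We have not optimized the threshold $n\ge800$. We do not determine the exact number for small $n$, for $m\ne m'$, for the identity tensor $\cB$, or for symmetric targets.
\end{itemize}}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} J. Alexander and A. Hirschowitz, Polynomial interpolation in several variables, \emph{J. Algebraic Geom.}, 4 (1995), 201--222.

\bibitem{AF} A. Andreotti and T. Frankel, The Lefschetz theorem on hyperplane sections, \emph{Ann. of Math.}, 69 (1959), 713--717.

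\bibitem{CS} D. Cartwright and B. Sturmfels, The number of eigenvalues of a tensor, \emph{Linear Algebra Appl.}, 438 (2013), 942--952.

\bibitem{CHZ} L. Chen, L. Han, and L. Zhou, Computing tensor eigenvalues via homotopy methods, arXiv:1501.04201.

\bibitem{CG} W. Chen and X. Gu, Topological complexity of enumerative problems and classifying spaces of $PU_n$, arXiv:2411.00497.

\bibitem{CLOT} O. Cornea, G. Lupton, J. Oprea, and D. Tanr\'e, \emph{Lusternik--Schnirelmann Category}, American Mathematical Society, 2003.

\bibitem{DPS} C. De Concini, C. Procesi, and M. Salvetti, On the equation of degree 6, \emph{Comment. Math. Helv.}, 79 (2004), 605--617.

\bibitem{Lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, \emph{Proc. IEEE CAMSAP}, 2005, 129--132.

\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, \emph{J. Symbolic Comput.}, 40 (2005), 1302--1324.

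\bibitem{Schwarz} A. S. Schwarz, The genus of a fiber space, \emph{Amer. Math. Soc. Transl. (2)}, 55 (1966), 49--140.

\bibitem{Smale} S. Smale, On the topology of algorithms, I, \emph{J. Complexity}, 3 (1987), 81--89.

\bibitem{SW} A. J. Sommese and C. W. Wampler, \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}, World Scientific, 2005.

\bibitem{V88} V. A. Vassiliev, Braid group cohomologies and algorithm complexity, \emph{Funct. Anal. Appl.}, 22 (1988), 182--190.

\bibitem{V89} V. A. Vassiliev, Topological complexity of algorithms for the approximate solution of systems of polynomial equations, \emph{Leningrad Math. J.}, 1 (1990), 1401--1417.

\bibitem{Watanabe} J. Watanabe, The Dilworth number of Artinian rings and finite posets with rank function, \emph{Adv. Stud. Pure Math.}, 11 (1987), 303--312.

\end{thebibliography}

\end{document}
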